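# Exponentially Slow Gathering of Guided Agents in Cyclic Pursuit with Changing Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

This report concerns $n$ unit-speed agents ("bugs") in planar, bearing-only cyclic pursuit. They are guided by a constant broadcast velocity of magnitude $\varepsilon$, which only some of them, the leaders, detect. Segall and Bruckstein proved that for $\varepsilon<1/(2n^2)$ the gathering time per unit of initial perimeter is at most $2n/(1-2n^2\varepsilon)$. We show how far such a bound can be extended when the set of leaders may change over time.

For every fixed $0<\varepsilon<2$, the worst case over initial positions and leader schedules is exponential in $n$. It is at least $e^{\varepsilon n/4}$ for large $n$, and it is $O(e^{\varepsilon n/(4-2\varepsilon)})$. When $\varepsilon\to0$ and $\varepsilon n\to\infty$, it equals $n\,e^{(1/4+o(1))\varepsilon n}$. The lower bounds come from self-similar formations modelled on the Angenent oval. The upper bound comes from a perimeter measured in a norm whose dual ball is bounded by two catenaries.

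**Keywords:** cyclic pursuit, broadcast control, changing leaders, gathering time

## Symbols and Abbreviations

- $p_i=(x_i,y_i)$: position of agent $i$, with indices modulo $n$
- $d_i=\|p_{i+1}-p_i\|$ and $u_i=(p_{i+1}-p_i)/d_i$: distance and bearing to the prey
- $U_c=\varepsilon\mathbf e$, with $\mathbf e=(1,0)$: broadcast control
- $b_i(t)\in\{0,1\}$: equals 1 while agent $i$ is a leader
- $L=\sum d_i$, $L_x=\sum|x_{i+1}-x_i|$, $L_y=\sum|y_{i+1}-y_i|$, all at time 0
- $T_g$: gathering time
- $\mathcal T(n,\varepsilon)$: worst-case value of $T_g/L$

## 1 Introduction

We study the "bugs" model with external input of Segall and Bruckstein [7]. Each of $n\ge2$ agents in the plane heads for the next one at unit speed. An agent that detects the broadcast adds it to its velocity:

$$\dot p_i=u_i+b_i(t)\,U_c. \tag{1}$$

When $d_i$ reaches zero, a capture occurs and agents $i$ and $i+1$ merge permanently. A merged agent is a leader whenever one of its members is. The gathering time $T_g$ is the first time at which all $d_i$ vanish.

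The signal $U_c=\varepsilon\mathbf e$ is constant. The flags $b_i(t)$ are piecewise constant, with finitely many changes in bounded time, as in the linear model of [7, Section 2]. We call such a family of flags a *schedule* and define

$$\mathcal T(n,\varepsilon)=\sup T_g/L,$$

where the supremum is over all schedules and all initial positions with $L>0$. Agents may start merged, so $\mathcal T$ is non-decreasing in $n$. The model is invariant under a common rescaling of space and time, so imposing a minimum time between changes of leaders would not alter $\mathcal T$.

We assume $0<\varepsilon<2$. For $\varepsilon\ge2$ even two agents can fail to meet, with the leader placed directly ahead of the other. In a frame moving with velocity $U_c/2$, eq. (1) becomes

$$\dot p_i=u_i+w_i(t)\,\mathbf e, \tag{2}$$

with *drifts* $w_i=\varepsilon(b_i-\frac12)=\pm\varepsilon/2$.

### 1.1 Literature survey and our contribution

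Without a broadcast, gathering in finite time goes back to Bruckstein, Cohen and Efrat [2]. Richardson [6] showed that $T_g\le2nL$. Gekhtman [5] gives the bound $L/\min\{1,n(1-\cos\frac{2\pi}n)\}$, which the regular polygon attains for large $n$. He also points out that the pursuit resembles curve shortening.

With a broadcast, Segall and Bruckstein [7, Theorem 3.2] proved

$$T_g\le\frac{2nL}{1-2n^2\varepsilon}\qquad\text{for }\varepsilon<\frac1{2n^2}. \tag{3}$$

They state this for a given set of leaders. Their proof bounds the derivative of the perimeter at each instant, so it covers every schedule. They regard the restriction on $\varepsilon$ as very stringent, and their simulations gather for signals as large as $\varepsilon=1$. Their subsequent work includes deviated linear pursuit [8] and a survey [9]. We know of no published extension of the range of (3), and of no published lower bound growing faster than $n$.

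Our contribution is an exponential lower bound, together with an upper bound whose exponent matches it for weak signals. The upper bound follows the perimeter method of [5, 6, 7], using a direction-dependent length as in anisotropic curve shortening [4]. The shape used for the lower bound is Angenent's oval [1]. Curve shortening in an ambient force field is studied in [3], but we use no results on continuous flows.

### 1.2 Paper outline and main results

- Section 2 proves the upper bound, and Sections 3.1–3.3 prove the lower bound, in
$$\frac{c\,n}{(1+\varepsilon n)^2}\exp\frac{\varepsilon n}{4+C\varepsilon}\ \le\ \mathcal T(n,\varepsilon)\ \le\ \frac{10\,n}{(2-\varepsilon)(1+\varepsilon n)}\exp\frac{\varepsilon n}{4-2\varepsilon}. \tag{4}$$
This holds for all $n\ge2$ and $0<\varepsilon<2$, with absolute constants $c,C>0$.
- By (4), $\log(\mathcal T/n)\sim\varepsilon n/4$ when $\varepsilon\to0$ and $\varepsilon n\to\infty$. For $\varepsilon=\varepsilon(n)\le1$, the worst-case time is **linear in $n$ exactly when $\varepsilon=O(1/n)$**, and **polynomial exactly when $\varepsilon=O(\log n/n)$**.
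- Section 3.4 shows that $\mathcal T(n,\varepsilon)\ge e^{\varepsilon n/4}$ for each fixed $0<\varepsilon<2$ and all large $n$.
- Section 3.5 extends the examples to leaders that are rapidly redrawn at random, provided that the draw is slightly biased or that the controller sees it and may stay silent.

## 2 Upper bound on the gathering time

### 2.1 A weighted perimeter

Fix $\Lambda\ge2$ and let

$$\Omega=\{(\xi,\eta):|\eta|\le\cosh\Lambda-\cosh\xi\},\qquad N(v)=\max_{g\in\Omega}\langle g,v\rangle .$$

The set $\Omega$ is compact, centrally symmetric and strictly convex, with corners at $(\pm\Lambda,0)$. Hence the norm $N$ is $C^1$ away from the origin, and its gradient $g(v)\in\partial\Omega$ is the unique maximizer.

We measure length along $\partial\Omega$ by $\int|d\xi|$. This makes $\partial\Omega$ a circle of length $4\Lambda$, on which $g$ and $-g$ are antipodal. Let $\ell(g,g')\le2\Lambda$ denote distance on this circle. Put

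$$H(\ell)=\frac{\ell^2}{2+\ell},$$

which is convex and increasing for $\ell\ge0$.

**Lemma 2.1.** If $\|u\|=1$, $g=g(u)$ and $g'\in\partial\Omega$, then $\langle g-g',u\rangle\ge H(\ell(g,g'))$.

*Proof.* Let $\xi$ and $\xi'=\xi+r$ be the first coordinates of $g$ and $g'$. Suppose first that $g$ lies on the closed upper arc and that $u=(\tanh\xi,1/\cosh\xi)$ is the normal of that arc.

If $g'$ is on the upper arc, then $\ell=|r|$ and

$$\langle g-g',u\rangle=\cosh r-1+(\sinh r-r)\tanh\xi\ \ge\ e^{-|r|}-1+|r|\ \ge\ H(|r|).$$

The last step is the inequality $(2+t)e^{-t}\ge2-t$ for $t\ge0$.

If $g'$ is on the lower arc, then $\ell=|r|+2q$ with $q=\Lambda-\max(|\xi|,|\xi'|)$. The inner product gains the additional term

$$\begin{aligned}
2\,\frac{\cosh\Lambda-\cosh\xi'}{\cosh\xi}&\ge2\Big(\frac{\cosh\Lambda}{\cosh(\Lambda-q)}-1\Big)=2\big(\cosh q-1+\tanh(\Lambda-q)\sinh q\big)\\
&\ge2q\big(q/2+\tanh(\Lambda-q)\big)\ \ge\ 2q\tanh\Lambda .
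\end{aligned}$$

The last step holds because the bracket is concave on $0\le q\le\Lambda$, with end values $\tanh\Lambda$ and $\Lambda/2\ge1$. On $[0,2\Lambda]$ we have

$$H'\le1-(1+\Lambda)^{-2}\le1-2e^{-2\Lambda}\le\tanh\Lambda .$$

So the additional term is at least $H(|r|+2q)-H(|r|)$, as required.

Normals of the lower arc are handled by symmetry. At a corner, $u=c_1u^++c_2u^-$, where $u^\pm$ are the unit normals of the two arcs, $c_1,c_2\ge0$ and $c_1+c_2\ge1$. The inequality for $u$ then follows from those for $u^\pm$. ∎

**Lemma 2.2.** For a closed polygon with all $d_i>0$, the points $g_i=g(u_i)$ satisfy $\sum_i\ell(g_{i-1},g_i)\ge4\Lambda$.

*Proof.* Otherwise, joining consecutive points by shortest arcs gives a closed path shorter than the circle. Its image is an arc covered at least twice, and so has length less than $2\Lambda$. All $g_i$ therefore lie in an open arc with endpoints $\pm g^*$.

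Let $\nu$ be an outward normal at $g^*$, so that $-\nu$ is one at $-g^*$. By strict convexity, all outward normals along the open arc lie strictly on one side of the line $\mathbb R\nu$. This contradicts $\sum d_iu_i=0$. ∎

### 2.2 Gathering in exponential time

**Theorem 2.3.** Let $0<\varepsilon<2$ and $\Lambda=2+\dfrac{\varepsilon n}{4-2\varepsilon}$. Then:

(a) for all initial positions and every schedule,
$$T_g\le\frac{n+2\Lambda}{8(2-\varepsilon)}\Big(L_x+\frac{\cosh\Lambda-1}{\Lambda}\,L_y\Big); \tag{5}$$

(b) the upper bound in (4) holds.

*Proof.* (a): The function $\Phi=\sum_iN(p_{i+1}-p_i)$ is continuous in time, including at captures. Between captures and changes of leaders, relabel the remaining agents cyclically and put $g_i=g(u_i)$ and $\ell_i=\ell(g_{i-1},g_i)$. Note that $|\langle g_i-g_{i-1},\mathbf e\rangle|\le\ell_i$. Summation by parts and Lemma 2.1 give

$$-\dot\Phi=\sum_i\langle g_i-g_{i-1},\,u_i+w_i\mathbf e\rangle\ \ge\ \sum_i\Big(H(\ell_i)-\frac\varepsilon2\ell_i\Big).$$

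If fewer than $n$ agents remain, pad the sum with zeros to $n$ terms. By Lemma 2.2, the mean $\bar\ell$ of the $n$ values is at least $4\Lambda/n$. Jensen's inequality gives

$$-\dot\Phi\ \ge\ n\bar\ell\Big(\frac{\bar\ell}{2+\bar\ell}-\frac\varepsilon2\Big)\ \ge\ 4\Lambda\Big(\frac{2\Lambda}{n+2\Lambda}-\frac\varepsilon2\Big)=\frac{8\Lambda(2-\varepsilon)}{n+2\Lambda}$$

until the agents have gathered. Since $\Phi(0)\le\Lambda L_x+(\cosh\Lambda-1)L_y$, eq. (5) follows.

(b): Use $L_x,L_y\le L$ and $\Lambda+\cosh\Lambda-1\le e^\Lambda$. Also $(n+2\Lambda)/\Lambda\le10n/(1+\varepsilon n)$ and $e^2<8$. ∎

## 3 Slowly gathering formations

The idea is as follows. The agents circulate on an oval whose long axis is parallel to the signal. Roughly, those in the front half are leaders and those in the rear half are not, which keeps the oval stretched. Its width across the signal decreases only at the top and the bottom, where the oval is exponentially flat.

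### 3.1 From drifts to schedules

It suffices to construct solutions of (2) with continuous drifts. The reduction is the standard chattering argument of control theory.

**Lemma 3.1.** Suppose that a solution of (2) with continuous drifts $w_i$ has no capture on $[0,T]$.

(a) There is $\zeta>0$ with the following property. If piecewise constant drifts $\tilde w_i$ satisfy $|\int_0^t(\tilde w_i-w_i)|\le\zeta$ for all $i$ and $t\le T$, then their solution from the same initial positions has no capture on $[0,T]$.

(b) If $|w_i|\le\varepsilon/2$ for all $i$, then some schedule in (1) gives $T_g>T$ from these positions.

*Proof.* (a): The bearings are Lipschitz functions of the positions in a neighbourhood of the given trajectory. By Gronwall's inequality, the two solutions differ by at most a fixed multiple of $\zeta$ as long as the second stays in that neighbourhood. For small $\zeta$ it stays there up to time $T$.

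(b): Divide time into slots of length $\Delta$. In the slot starting at $t$, make agent $i$ a leader for the fraction $\frac12+w_i(t)/\varepsilon$ of the slot. The hypothesis of (a) holds for small $\Delta$. ∎

### 3.2 Self-similar formations

For $0<\delta\le1$, define $\phi(s)$ and $z(s)$ by

$$\phi_s=\kappa:=\sqrt{\sin^2\phi+\delta^2},\qquad\phi(0)=0,\qquad\sin\phi=\delta\sinh z .$$

Here $\phi$ is the tangent angle of an Angenent oval as a function of arc length. Direct computation gives

$$\kappa=\delta\cosh z,\qquad z_s=\cos\phi,\qquad\kappa_s=\sin\phi\cos\phi. \tag{6}$$

Define $A$ by $\phi(A)=\pi/2$. Then $\phi$ and $z$ are odd, and $\phi(s+2A)=\phi(s)+\pi$. For $0\le s\le A$,

$$0\le s-z=\int_0^{\phi}\frac{1-\cos\varphi}{\sqrt{\sin^2\varphi+\delta^2}}\,d\varphi\le\int_0^{\pi/2}\tan\frac\varphi2\,d\varphi=\log2. \tag{7}$$

Since $\sinh z(A)=1/\delta$, it follows that

$$2e^{-A}\le\delta\le5e^{-A}. \tag{8}$$

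By continuity, every $A\ge2$ arises from some $\delta$.

Let $n=2k$. Each agent will carry a moving label $\theta$, with consecutive labels differing by 1, and will have heading $\phi(s(\theta))$. Primes denote derivatives in $\theta$.

Let $0<m\le1\le K$ and $\delta\le\beta\le1$. A smooth function $s:\mathbb R\to\mathbb R$ is an *$(m,K,\beta)$-profile* if

- $s(0)=0$ and $s(\theta+k)=s(\theta)+2A$;
- $m\le s'\le Km$, and $|s^{(j)}|\le Km^j$ for $j=2,3,4$;
- $s''=0$ wherever $\cosh z(s)<1/\beta$.

Given a profile, we regard $\phi$, $z$ and $\kappa$ as functions of $\theta$. Let $I=\{\theta:|s(\theta)|\le A\}$, an interval of length $k$, and set

$$\begin{aligned}
\chi(\theta,h)&=z(\theta+h)-z(\theta),\\
G(\theta)&=\int_0^1\Big(\cosh\chi+\tanh\frac{z(\theta)}2\,\sinh\chi\Big)dh,\\
R_0(\theta)&=G(\theta)\cos\phi(\theta)-\int_0^1\cos\phi(\theta+h)\,dh .
\end{aligned}\tag{9}$$

The function $R_0$ is the main part of the drift needed to maintain the formation. The next two lemmas are proved in Appendices A and B.

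**Lemma 3.2.** For each $K$ there are $\beta_K,C_K>0$ such that every $(m,K,\beta)$-profile with $\beta\le\beta_K$ yields a solution of (2) with continuous drifts and no capture on an interval $[0,T)$, where

(a) $T\ge e^A/(C_Km^2)$, $\;L\le C_Kn$ and $L_y\le C_K/m$;

(b) for all $i$ and $t$,
$$|w_i(t)|\le\max_I|R_0|+\frac12\int_I|R_0''|\,d\theta+C_K\,m\beta A .$$

**Lemma 3.3.** For an $(m,K,\beta)$-profile, let $J$ be the set of $\theta\in I$ such that $s'=m$ on $[\theta,\theta+1]$. There is an absolute constant $C_0$, independent of $K$, such that

$$\sup_J|R_0|\le\frac m2(1+\delta^2)+C_0m^2,\qquad\int_J|R_0''|\,d\theta\le C_0m^2 .$$

### 3.3 The sharp exponent for weak signals

**Theorem 3.4.** There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<\varepsilon<2$:

(a) the lower bound in (4) holds;

(b) if $\varepsilon\le n^{-1/2}$, there are initial positions with $L>0$ and a schedule for which $T_g$ is at least $c$ times the right-hand side of (5).

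*Proof.* The regular polygon with equal flags has

$$T_g=\frac{L}{n(1-\cos\frac{2\pi}n)}\ge\frac{nL}{2\pi^2}.$$

This proves both claims when $\varepsilon n$ is below any given absolute constant, so assume that $\varepsilon n$ is large. We may also assume that $n$ is even. For odd $n$ we start two agents merged, which changes the claimed bounds by bounded factors.

(a): Take $s(\theta)=m\theta$, $A=mn/4$, $K=1$ and $\beta=\delta$. By (8), Lemma 3.2 applies once $A$ exceeds an absolute constant. Also by (8), $m\delta A=O(m/A)=O(1/n)$. Since $J=I$, Lemmas 3.2 and 3.3 give

$$2|w_i(t)|\le m+C_1m^2+C_1/n$$

for an absolute constant $C_1\ge1$. Choose

$$m=\frac{\varepsilon-C_1/n}{1+C_1\varepsilon}.$$

For large $\varepsilon n$ we have $\varepsilon/(2+4C_1)\le m\le\min(1,\varepsilon)$. Hence $A$ is large and $|w_i|\le\varepsilon/2$. Moreover,

$$A\ge\frac{\varepsilon n}{4+4C_1\varepsilon}-\frac{C_1}4 .$$

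Lemma 3.1(b), applied on $[0,T/2]$, now gives a schedule with

$$T_g\ge\frac{c_1}{\varepsilon^2}\exp\frac{\varepsilon n}{4+4C_1\varepsilon},\qquad L=O(n),\qquad L_y=O(1/\varepsilon), \tag{10}$$

where $c_1>0$ is absolute. Dividing by $L$ proves (a).

(b): If $\varepsilon^2n\le1$, then both $\Lambda$ and the exponent in (10) equal $\varepsilon n/4+O(1)$. For the positions in (10), the right-hand side of (5) is

$$O\big(n^2+\varepsilon^{-2}e^{\varepsilon n/4}\big)=O\big(\varepsilon^{-2}e^{\varepsilon n/4}\big)=O(T_g).\qquad∎$$

### 3.4 Signals of fixed magnitude

For fixed $\varepsilon$ it is better to let the agents approach and leave the flat sides at different rates. The function

$$\psi(x)=\int_0^1(e^{xh}-1)\,dh=\frac{e^x-1-x}{x}$$

increases from $-1$ to $\infty$, with $\psi(0)=0$. Define $\mu_\pm>0$ and $\gamma(\varepsilon)$ by

$$\psi(\mu_+)=\frac\varepsilon2,\qquad\psi(-\mu_-)=-\frac\varepsilon2,\qquad\gamma(\varepsilon)=\frac{\mu_+\mu_-}{2(\mu_++\mu_-)} .$$

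**Theorem 3.5.** For every fixed $0<\varepsilon<2$:

(a) $\displaystyle\liminf_{n\to\infty}\frac1n\log\mathcal T(n,\varepsilon)\ge\gamma(\varepsilon)$;

(b) $\gamma(\varepsilon)>\varepsilon/4$.

*Proof.* (a): It suffices to treat $n=2k$. Fix $0<\alpha<2\gamma(\varepsilon)$, and choose $0<\nu_\pm<\mu_\pm$ with $\alpha<\nu_+\nu_-/(\nu_++\nu_-)$. Then choose $0<m<\min(1,\alpha)$ so small that

$$\max\{\psi(\nu_+),\,|\psi(-\nu_-)|,\,m+C_0m^2\}+C_0m^2<\varepsilon/2. \tag{11}$$

Put $\rho=\nu_-/(\nu_++\nu_-)$, so that $m<\alpha<\rho\nu_+=(1-\rho)\nu_-$. There is therefore a smooth 1-periodic function $M\ge m$ such that

- $M=m$ near $0$ and near $\rho$;
- $M\le\nu_+$ on $[0,\rho]$ and $M\le\nu_-$ on $[\rho-1,0]$;
- $M$ has integral $\alpha$ over each of these two intervals.

Take $s(\theta)=\int_0^\theta M(r/k)\,dr$ and $A=\alpha k$, so that $I=[(\rho-1)k,\rho k]$. In the rest of the proof $k\to\infty$, and implied constants may depend on $M$.

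For some fixed $0<\omega<\alpha/4$, we have $s'=m$ whenever $s$ is within $2\omega k$ of a multiple of $A$. Also $s^{(j)}=O(k^{1-j})$. By (7) and (8), for large $k$ the function $s$ is an $(m,K,\beta)$-profile with $K=\max(\nu_+,\nu_-)/m$ and $\beta=e^{-\omega k}$. Thus Lemma 3.2 applies, and its error term $C_Km\beta A$ tends to zero.

Lemma 3.3 controls $R_0$ on $J$. On $I\setminus J$ we have $\omega k\le|s|\le A-\omega k$. By (6)–(8), both $\kappa$ and $1/\cosh z$ are $O(e^{-\omega k})$ within distance 1 of this set. Write $\pm$ for the sign of $s$. Then $\cos\phi-1$ and $\tanh(z/2)\mp1$, together with their first two derivatives, are $O(e^{-\omega k})$ there. Since $z'=s'\cos\phi$, eq. (9) gives

$$R_0(\theta)=\int_0^1\big(e^{\pm(s(\theta+h)-s(\theta))}-1\big)\,dh+O(e^{-\omega k})\qquad\text{on }I\setminus J,$$

with the same error bound for the first two derivatives. Hence, on $I\setminus J$,

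$$R_0=\psi(\pm s')+O(1/k),\qquad R_0''=O(1/k^2).$$

As $I$ has length $k$, Lemma 3.2(b) and (11) give $|w_i|\le\varepsilon/2$ for large $k$. Lemmas 3.2(a) and 3.1(b) now give $\mathcal T(n,\varepsilon)\ge c'e^{\alpha n/2}/n$, with $c'>0$ independent of $n$. Letting $\alpha\to2\gamma(\varepsilon)$ proves (a).

(b): The function $q(x)=6+4x+x^2-(6-2x)e^x$ satisfies $q(0)=q'(0)=0$ and $q''(x)=2-2(1-x)e^x>0$ for $x\ne0$. So $q(x)>0$ for $x\ne0$, which rearranges to

$$|\psi(x)|<\frac{3|x|}{6-2x}\qquad(x<3,\ x\ne0).$$

The right-hand side equals $\varepsilon/2$ at $x=\pm3\varepsilon/(3\pm\varepsilon)$. Therefore $1/\mu_\pm<1/\varepsilon\pm1/3$, and adding these two inequalities proves (b). ∎

**Remark 3.1.** For $\varepsilon=1$ we have $\mu_+\approx0.7627$, $\mu_-\approx1.5936$ and $\gamma\approx0.2579$. Thus, for large $n$,

$$e^{0.257\,n}\le\mathcal T(n,1)\le10\,e^{n/2}.$$

We have not determined the exact exponential rate for fixed $\varepsilon$. Our bounds on it are $\gamma(\varepsilon)$ and $\varepsilon/(4-2\varepsilon)$, whose ratio tends to 1 as $\varepsilon\to0$.

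### 3.5 Random sets of leaders

Suppose now that the flags are drawn afresh, independently of each other and of the past, at the start of every time slot of length $\Delta$.

**Corollary 3.6.** Fix $0<\varepsilon<2$ and $0<\sigma\le\frac12$, and let $n$ be even and sufficiently large. In each case below there are initial positions for which the stated bound holds with probability tending to 1 as $\Delta\to0$.

(a) The signal is constant, and the detection probabilities are suitable prescribed functions of $i$ and $t$ with values in $[\frac12-\sigma,\frac12+\sigma]$. Then $T_g\ge e^{\sigma\varepsilon n/2}L$.

(b) Every detection probability equals $\frac12$. In each slot the controller sees the flags and, by a suitable randomized rule, either broadcasts $\varepsilon\mathbf e$ or stays silent. Then $T_g\ge e^{\varepsilon\sqrt n/11}L$.

*Proof.* We start from one of the solutions constructed above, with $|w_i|\le\varepsilon'/2$, restricted to $[0,T/2]$. It suffices to produce bounded random drifts $\tilde w_i$, independent between slots, with mean $w_i(t)$ in the slot starting at $t$. Indeed, their integrated fluctuations have variance $O(T\Delta)$. By Kolmogorov's maximal inequality, the hypothesis of Lemma 3.1(a) then holds with probability tending to 1.

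(a): Use the solution from the proof of Theorem 3.5 with $\varepsilon'=2\sigma\varepsilon$ and $\alpha>\varepsilon'/2$. Take the detection probabilities to be $\frac12+w_i(t)/\varepsilon$.

(b): Let $S$ be a sum of $n$ independent uniform signs, and put

$$\varepsilon'=\frac\varepsilon n\,\mathbb E\max(S,0)\sim\frac{\varepsilon}{\sqrt{2\pi n}} .$$

Use the solution from the proof of Theorem 3.4 for $\varepsilon'$. The controller draws independent signs $a_i$ with means $2w_i(t)/\varepsilon'$ and sets $r_i=a_i(2b_i-1)$. It broadcasts exactly when $\sum_jr_j>0$.

The $r_i$ are independent uniform signs, independent of the $a_i$. In the frame moving with half the current signal, the drift is

$$\tilde w_i=\frac\varepsilon2\,a_ir_i\,\mathbf 1\Big\{\sum_jr_j>0\Big\},$$

which has mean $w_i(t)$ by symmetry. The bound follows from (10) with $\varepsilon'$ in place of $\varepsilon$, because $4\sqrt{2\pi}<11$. ∎

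**Remark 3.2.** All the slow examples use changing leaders. We make no claim of slow gathering for a fixed set of leaders, or for unbiased random leaders that the controller cannot see.

## Appendix A. Construction of the formation: proof of Lemma 3.2

Implied constants depend only on $K$. We call a function $F$ *antiperiodic* if $F(\theta+k)=-F(\theta)$.

The definition of a profile gives $km\le2A$ and $\int_0^k\kappa\,d\theta\le\pi/m$. Since $|\sin\phi|\le\kappa\le\sqrt2$, eq. (6) shows that the $s$-derivatives of $\sin\phi$ and $\cos\phi$ of orders 1 to 3 are $O(\kappa)$. Since $|z'|\le Km$, both $\kappa$ and $\cosh z$ change by a bounded factor over any unit interval of $\theta$.

**Step 1: the rate of shrinking.** For $0\le\lambda\le1/k$, let

$$(X,Y)(\theta)=-\frac1{1+e^{-\lambda k}}\int_0^ke^{-\lambda r}(\cos\phi,\sin\phi)(\theta+r)\,dr .$$

These functions are antiperiodic and satisfy

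$$X'-\lambda X=\cos\phi,\qquad Y'-\lambda Y=\sin\phi,\qquad|X|\le k,\qquad|Y|\le\pi/m. \tag{12}$$

We choose $\lambda$ so that $Y(1)=Y(0)$. Since $\sin\phi\ge0$ on $[0,k]$ and $\phi'\le\sqrt2Km$,

$$Y(0)\le-\frac1{2e}\int_0^k\sin\phi\,d\theta\le-\frac1{4Km}.$$

On $[0,1]$ we have $\sin\phi\le\delta\sinh(Km)\le\delta m\sinh K$. Hence

$$Y(1)-Y(0)=(e^\lambda-1)Y(0)+\int_0^1e^{\lambda(1-r)}\sin\phi(r)\,dr\le-\frac\lambda{4Km}+e\,\delta m\sinh K .$$

The difference $Y(1)-Y(0)$ is positive at $\lambda=0$ and negative at $\lambda_1=12K(\sinh K)\,m^2\delta$. The value $\lambda_1$ is admissible when $\beta_K$ is small, because $\lambda_1k=O(\delta A)$ and $A\le\log(5/\delta)$. By continuity there is a $\lambda$ with

$$Y(1)=Y(0),\qquad0<\lambda=O(m^2\delta),\qquad\lambda k\le1. \tag{13}$$

For this $\lambda$, eq. (12) gives

$$X''=O(m),\qquad Y^{(j)}=O(m^{j-1}\kappa)\quad(j=1,2,3). \tag{14}$$

**Step 2: the distances.** Define

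$$d(\theta)=\frac{Y(\theta+1)-Y(\theta)}{\sin\phi(\theta)} .$$

The denominator has simple zeros at the multiples of $k$. The numerator vanishes there too, by (13). So $d$ is smooth and $k$-periodic.

Substitute $Y'=\delta\sinh z+\lambda Y$ into the numerator, and use the identity

$$\sinh(z+\chi)=\sinh z\,\big(\cosh\chi+\tanh(z/2)\sinh\chi\big)+\sinh\chi .$$

This gives

$$d=G+\frac f{\sinh z},\qquad f(\theta)=\int_0^1\Big(\sinh\chi(\theta,h)+\frac\lambda\delta Y(\theta+h)\Big)dh,\qquad f(0)=0 .$$

We claim that

$$\Big(\frac f{\sinh z}\Big)^{(j)}=O(m^{j+1}\beta)\quad\text{on }I,\qquad j=0,1,2. \tag{15}$$

We have $z^{(j)}=O(m^j)$ for $1\le j\le4$. For $2\le j\le4$, the last condition on the profile and the bound $\kappa\le\beta\cosh z$ also give

$$z^{(j)}=s^{(j)}\cos\phi+O(m^j\kappa)=O(m^j\beta\cosh z).$$

Now $\partial_\theta^j\chi=\int_0^hz^{(j+1)}(\theta+r)\,dr$. Together with (13) and (14), this yields $f^{(j)}=O(m^{j+1}\beta\cosh z)$ for $j=1,2,3$.

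Change the variable to $s$. The first three $s$-derivatives of $f$ are $O(m\beta\cosh z)$. By $f(0)=0$ and (7), so is $f$ itself on $|s|\le A$. There are two ranges to consider.

- For $1\le|s|\le A$, eq. (7) gives $|z|\ge1-\log2$, so $|\sinh z|$ is comparable to $\cosh z$.
- For $|s|\le1$, write
$$\frac f{\sinh z}=\frac{\int_0^1f_s(rs)\,dr}{\int_0^1(\cosh z\cos\phi)(rs)\,dr}.$$
For small $\delta$ the denominator is at least $\frac12$, and its first two derivatives are bounded.

In both ranges, the quotient rule shows that $f/\sinh z$ and its first two $s$-derivatives are $O(m\beta)$. Returning to $\theta$ proves (15).

Since $|\chi|\le K$, we have $e^{-K}\le G\le e^K$. For small $\beta_K$, eq. (15) therefore gives

$$\tfrac12e^{-K}\le d\le2e^K. \tag{16}$$

**Step 3: the exact solution.** Define the antiperiodic functions

$$R(\theta)=d(\theta)\cos\phi(\theta)-X(\theta+1)+X(\theta),\qquad W(\theta)=-\frac12\sum_{j=0}^{k-1}R(\theta+j).$$

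Then $W(\theta+1)-W(\theta)=R(\theta)$. Put $w=W'-\lambda W$. The $n$-periodic curve $\Gamma=(X+W,\,Y)$ satisfies

$$\Gamma(\theta+1)-\Gamma(\theta)=d\,(\cos\phi,\sin\phi),\qquad\Gamma'-\lambda\Gamma=(\cos\phi,\sin\phi)+w\,\mathbf e .$$

For $0\le t<T:=1/\lambda$, set

$$p_i(t)=(1-\lambda t)\,\Gamma(\theta_i(t)),\qquad\theta_i(t)=i-\lambda^{-1}\log(1-\lambda t).$$

By (16), $d_i=(1-\lambda t)\,d(\theta_i)>0$ and $u_i=(\cos\phi,\sin\phi)(\theta_i)$. Moreover,

$$\dot p_i=(\Gamma'-\lambda\Gamma)(\theta_i)=u_i+w(\theta_i)\,\mathbf e .$$

So this is a solution of (2) without captures on $[0,T)$. The bounds on $T$ and $L$ in part (a) follow from (13) and (16). By (14), $L_y\le\int_0^n|Y'|\,d\theta=O(1/m)$.

**Step 4: the drift.** Antiperiodicity gives $R(\theta)=-\frac12\int_\theta^{\theta+k}R'$. The function $W'(\theta)$ is the left Riemann sum of this expression with unit steps. Hence $|W'-R|\le\frac12\int_I|R''|$, and

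$$|w|\le\Big(1+\frac{\lambda k}2\Big)\max_I|R|+\frac12\int_I|R''|\,d\theta. \tag{17}$$

By (9) and (12),

$$R-R_0=\frac{f\cos\phi}{\sinh z}-\lambda\int_0^1X(\theta+h)\,dh .$$

By (12)–(15) and $km\le2A$, this difference is $O(m\beta A)$ on $I$. Its second derivative is $O(m^3\beta)$, and so contributes $O(m^2\beta A)$ to the integral in (17). Finally, $R_0=O(m)$ and $\lambda k=O(\min\{1,\delta A\})$. Substituting these bounds into (17) proves part (b). ∎

## Appendix B. The main drift term: proof of Lemma 3.3

Let $\theta\in J$. Since $s'=m\le1$ on $[\theta,\theta+1]$, all implied constants below are absolute. Taylor's formula and (6) give

$$\chi=mh\cos\phi+O(m^2),\qquad\cos\phi(\theta+h)=\cos\phi-mh\,\kappa\sin\phi+O(m^2).$$

Therefore

$$R_0=\frac m2\Big(\cos^2\phi\,\tanh\frac z2+\kappa\sin\phi\Big)+O(m^2).$$

The bracket has absolute value at most $\cos^2\phi+\kappa^2=1+\delta^2$, which proves the first bound.

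For the second bound, write

$$R_0=\cos\phi\int_0^1\Big(\cosh\chi-1+\tanh\frac z2\,\sinh\chi\Big)dh-\int_0^1(1-h)\,(\cos\phi)'(\theta+h)\,dh .$$

We have $\chi=O(m)$, and $(\cos\phi)^{(j)}=O(m^j\kappa)$ for $j=1,2,3$. For $j=1,2$ we also have

$$\partial_\theta^j\chi=O(m^{j+1}\kappa),\qquad\big(\tanh(z/2)\big)^{(j)}=O(m^j/\cosh z)=O(m^j\delta/\kappa).$$

The product rule gives $R_0''=O\big(m^3(\kappa+\delta/\kappa)\big)$. On $J$ we have $d\phi=m\kappa\,d\theta$, so

$$\int_J\Big(\kappa+\frac\delta\kappa\Big)d\theta\le\frac1m\int_{-\pi/2}^{\pi/2}\Big(1+\frac\delta{\sin^2\phi+\delta^2}\Big)d\phi=\frac\pi m\Big(1+\frac1{\sqrt{1+\delta^2}}\Big)\le\frac{2\pi}m .$$

Hence $\int_J|R_0''|\,d\theta=O(m^2)$. ∎
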